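\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\sign}{sign}
\newcommand{\AURC}{\textit{AURC}}
\newcommand{\Lcons}{\mathcal{L}_{cons}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{A Counting Proof of the Consistency Ranking Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence estimator can be trained on unlabeled samples by teaching it to rank them as their training consistency does. Li, Hu and Chen support this method with a theorem: their ranking loss bounds the difference between the areas under the risk-coverage curves (AURC) of the two scores. Their proof takes two inductions and an exchange argument with several cases. We give a direct proof in under a page. We compare the total consistency of the top $k$ samples in the two rankings. The difference controls the gap in risk at coverage $k/m$, where $m$ is the number of samples, and its sum over $k$ is at most the loss by a classical double count. We obtain the same constant, which is optimal. Two small examples show that the conventions on ties implicit in the original proof cannot be dropped.
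\end{abstract}

\section{Introduction}

A confidence score is useful when it ranks correct predictions above wrong ones. The area under the risk-coverage curve (AURC) measures how well it does so \citep{geifman}, but computing AURC requires labels. For the semi-supervised setting, \citet{li} propose to imitate a score that needs no labels, the training consistency $c$. They fit an estimator $\kappa$ to $c$ with a pairwise loss $\Lcons$. Their main theorem says that, on $m$ samples, the AURCs of $c$ and $\kappa$ differ by at most $\Lcons/(m\min D_c)$. Here $D_c$ is a certain set of consistency gaps between neighboring samples, one correct and one wrong.

The difficulty lies in the denominator. The set $D_c$ records only some of the gaps, so a pair that $\kappa$ puts in the wrong order may cost far less than $\min D_c$. The original proof handles this by induction on the number of correct samples that $c$ ranks below a wrong one. The base case is a separate theorem, with an induction of its own. The inductive step exchanges two values of $\kappa$, checks case by case that the loss has not grown, and deletes a sample.

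In this paper, we leave the samples and the scores fixed and estimate one quantity from both sides. The \emph{consistency deficit} $G_k$ is the total consistency lost by selecting the top $k$ samples with $\kappa$ instead of $c$. If the two selections differ by $\Delta_k$ in their numbers of correct samples, then
\[
G_k\ \ge\ |\Delta_k|\min D_c
\qquad\text{and}\qquad
\sum_k G_k\ \le\ \Lcons .
\]
The theorem follows at once. Both inductions and the exchange argument disappear, and no outside result is used.

\myparagraph{Related work.}
The loss of \citet{li} adapts the correctness ranking loss of \citet{moon}. We know of no proof of their theorem other than their own. From it we keep the first step, which is to compare the numbers of correct samples among the top $k$. Our bound on $\sum_k G_k$ rests on a known identity between rank sums and weighted counts of inversions. It goes back to \citet{mann} for binary scores and to \citet{durbin} for scores that are ranks. In learning to rank, \citet{jin} state it as an equality between the error in linearly discounted gain and a pairwise loss, and \citet{ailon} uses it to equate two regrets. We include its short proof. Our contribution is the lower bound on $G_k$, which makes the identity applicable to this theorem.

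\section{Consistency and Confidence - Two Rankings of One Dataset}
\label{sec:setting}

We first recall the setting of \citet{li}. Fix a classifier $f$ and a dataset $\mathcal{D}_m=(X_m,Y_m)$ with $m$ samples. Let $T\subseteq X_m$ be the set of samples that $f$ classifies correctly. We call these \emph{correct} and the others \emph{wrong}.

\myparagraph{Definition: scores and loss.}
The training consistency $c(x)$ is the fraction of pairs of consecutive epochs in which the predicted label of $x$ stays the same. For our purposes, $c$ can be any real function on $X_m$. The confidence estimator $\kappa$ is a real function on $X_m$, assumed one-to-one as in \citet{li}. The consistency ranking loss is
\begin{equation}\label{eq:loss}
\Lcons=\sum_{x,z\in X_m:\ c(x)>c(z)}\max\bigl\{0,\ (c(x)-c(z))-(\kappa(x)-\kappa(z))\bigr\}.
\end{equation}

\myparagraph{Definition: rankings and matching.}
The bijections $R_\kappa,R_c:X_m\to\{1,\dots,m\}$ rank the samples from the highest score to the lowest. The correct samples occupy the ranks $H_\kappa=R_\kappa(T)$ and $H_c=R_c(T)$. The \emph{cost} of a bijection $\gamma:H_\kappa\to H_c$ is $\sum_{s\in H_\kappa}|s-\gamma(s)|$. Following \citet{li}, $R_c$ breaks the ties of $c$ so that the least cost is as small as possible.

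Let $S_\kappa(k)$ and $S_c(k)$ be the sets of samples of rank at most $k$ in the two rankings, and put
\[
\Delta_k=\#\bigl(T\cap S_c(k)\bigr)-\#\bigl(T\cap S_\kappa(k)\bigr),\qquad k=0,\dots,m.
\]
We write $\gamma_m$ for the increasing bijection $H_\kappa\to H_c$. As is well known, it has the least cost. Indeed, the cost is the sum over $k$ of the number of pairs $(s,\gamma(s))$ with exactly one entry at most $k$. This number is at least $|\Delta_k|$, with equality when $\gamma$ is increasing.

\myparagraph{Definition of AURC.}
AURC is the error rate among the top $k$ samples, averaged over $k$ \citep{geifman,franc}:
\[
\AURC(f,h|\mathcal{D}_m)=\frac1m\sum_{k=1}^m\frac{\#(S_h(k)\setminus T)}{k},\qquad h\in\{c,\kappa\}.
\]
Therefore
\begin{equation}\label{eq:gap}
\AURC(f,\kappa|\mathcal{D}_m)-\AURC(f,c|\mathcal{D}_m)=\frac1m\sum_{k=1}^m\frac{\Delta_k}{k}.
\end{equation}

\myparagraph{Conventions on ties.}
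We have made two points explicit. When several bijections have the least cost, $\gamma_m$ is the increasing one. When $c$ has equal values, its AURC is computed along $R_c$. The original proof uses both conventions, and the theorem is false if either is dropped (Append.~\ref{app:matching} and~\ref{app:ties}).

\section{From the Loss to AURC: Consistency Deficit}

The loss is a sum over pairs, while AURC is a sum over selections. To connect them, we define the consistency deficit of the $k$-th selection:
\begin{equation}\label{eq:deficit}
G_k=\sum_{x\in S_c(k)}c(x)-\sum_{x\in S_\kappa(k)}c(x).
\end{equation}

\subsection{Worked Example}

Tab.~\ref{tab:example} shows five samples. The estimator reverses the pairs $(x_1,x_3)$, $(x_2,x_3)$ and $(x_4,x_5)$. Their consistency gaps add up to $0.43$, and so do the deficits. The loss also charges these pairs for their gaps in $\kappa$, and equals $0.03+0.03+0.41=0.47$. Wherever $\Delta_k\ne0$, the deficit includes a gap between a correct sample and a wrong one.

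\begin{table}[ht]
\centering
\caption{Five samples, listed by decreasing consistency. The estimator $\kappa$ orders them as $x_3,x_1,x_2,x_5,x_4$.}
\label{tab:example}
\medskip
\begin{tabular}{c|ccc|cc}
$k$ & $x_k$ & $c(x_k)$ & $\kappa(x_k)$ & $\Delta_k$ & $G_k$\\
\hline
1 & correct & 0.52 & 0.98 & 1 & 0.02\\
2 & correct & 0.51 & 0.97 & 1 & 0.01\\
3 & wrong   & 0.50 & 0.99 & 0 & 0\\
4 & correct & 0.40 & 0.40 & 1 & 0.40\\
5 & wrong   & 0    & 0.41 & 0 & 0\\
\hline
\end{tabular}
\end{table}

\subsection{Theoretical Guarantee}

Write $w_i=R_c^{-1}(i)$, so that $c(w_1)\ge\dots\ge c(w_m)$. The following set is that of \citet[Definition~3.1]{li}. From each correct sample, take one step toward its matched rank, and record the gap if the step lands on a wrong sample.

\begin{definition}\label{def:D}
$D_c=\bigl\{\,|c(w_i)-c(w_{i'})|\ :\ s\in H_\kappa,\ i=\gamma_m(s),\ i'=i+\sign(s-i),\ w_{i'}\notin T\,\bigr\}$.
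\end{definition}

Every element of $D_c$ is positive. Otherwise, $R_c$ could swap the tied samples $w_i$ and $w_{i'}$, and matching $s$ to $i'$ would lower the cost by one.

\begin{theorem}[{\citealp[Theorem~1]{li}}]\label{thm:main}
If $D_c$ is nonempty, then
\begin{equation}\label{eq:main}
\bigl|\AURC(f,c|\mathcal{D}_m)-\AURC(f,\kappa|\mathcal{D}_m)\bigr|\le\frac{\Lcons}{m\min D_c}.
\end{equation}
If $D_c$ is empty, the two AURCs are equal.
\end{theorem}

Excess AURC (E-AURC) subtracts the same number from both AURCs, so it obeys the same bound.

\begin{proof}
\textbf{Step 1: finding a gap in $D_c$.}
Let $R_c(x)\le k<R_c(z)$. Suppose that either
\begin{center}
(a) $\Delta_k>0$, $x$ is correct and $z$ is wrong,\quad or\quad (b) $\Delta_k<0$, $x$ is wrong and $z$ is correct.
\end{center}
We claim that $D_c$ is nonempty and $c(x)-c(z)\ge\min D_c$.

Note that $\Delta_j\ge\Delta_{j-1}$ if $w_j$ is correct, and $\Delta_j\le\Delta_{j-1}$ if $w_j$ is wrong. In case (a), start at $j=k$. Increase $j$ as long as $w_{j+1}$ is correct, and then decrease $j$ as long as $w_j$ is wrong. No move lowers $\Delta_j$, and no move passes $x$ or $z$. So we stop at an index $R_c(x)\le j<R_c(z)$ with $w_j$ correct, $w_{j+1}$ wrong and $\Delta_j>0$. Now $H_c$ has more elements in $\{1,\dots,j\}$ than $H_\kappa$ has, and $j$ is the last of them. Since $\gamma_m$ is increasing, $\gamma_m^{-1}(j)>j$.

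In case (b), the same moves with ``correct'' and ``wrong'' interchanged stop at an index $R_c(x)\le j<R_c(z)$ with $w_j$ wrong, $w_{j+1}$ correct and $\Delta_j<0$. Now $H_c$ has fewer elements in $\{1,\dots,j\}$ than $H_\kappa$ has, and $j+1$ is its next element. Hence $\gamma_m^{-1}(j+1)\le j$.

In both cases $c(w_j)-c(w_{j+1})$ belongs to $D_c$ and is at most $c(x)-c(z)$. This proves the claim.

\smallskip\noindent
\textbf{Step 2: bounding each deficit from below.}
The sets $S_c(k)\setminus S_\kappa(k)$ and $S_\kappa(k)\setminus S_c(k)$ have the same size. Match them arbitrarily into pairs $(x,z)$, with $x$ from the first set. Each pair has $R_c(x)\le k<R_c(z)$. It contributes $c(x)-c(z)\ge0$ to $G_k$, and $\mathbf{1}\{x\in T\}-\mathbf{1}\{z\in T\}$ to $\Delta_k$. So at least $|\Delta_k|$ pairs satisfy (a) or (b). If $D_c$ is empty, Step~1 forces every $\Delta_k$ to vanish, and Eq.~(\ref{eq:gap}) finishes the proof. Otherwise, Step~1 gives
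\begin{equation}\label{eq:lower}
G_k\ge|\Delta_k|\min D_c .
\end{equation}

\smallskip\noindent
\textbf{Step 3: summing the deficits.}
Let $I=\{(x,z):R_c(x)<R_c(z),\ R_\kappa(x)>R_\kappa(z)\}$ be the set of reversed pairs. The change in the rank of $x$ is the number of samples that overtake it, minus the number that it overtakes:
\[
R_\kappa(x)-R_c(x)=\#\{z:(x,z)\in I\}-\#\{z:(z,x)\in I\}.
\]
A sample of rank $r$ lies in $m+1-r$ of the top-$k$ sets. Hence
\begin{equation}\label{eq:upper}
\sum_{k=1}^m G_k=\sum_{x\in X_m}c(x)\bigl(R_\kappa(x)-R_c(x)\bigr)=\sum_{(x,z)\in I}\bigl(c(x)-c(z)\bigr)\le\Lcons .
\end{equation}
For the inequality, every $(x,z)\in I$ has $c(x)\ge c(z)$ and $\kappa(x)<\kappa(z)$, so each nonzero term is at most the term of the same pair in Eq.~(\ref{eq:loss}). Combining Eqs.~(\ref{eq:gap}), (\ref{eq:lower}) and (\ref{eq:upper}), we get
\[
\bigl|\AURC(f,c|\mathcal{D}_m)-\AURC(f,\kappa|\mathcal{D}_m)\bigr|
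\le\frac1m\sum_{k=1}^m|\Delta_k|
\le\frac{\Lcons}{m\min D_c}.\qedhere
\]
\end{proof}

Since $\#\{k:\Delta_k\neq0\}\le\sum_k|\Delta_k|$, the last line also gives the intermediate bound $\#\{k:\Delta_k\ne0\}\le\Lcons/\min D_c$, which is the target of the inductions in \citet{li}. The constant in Eq.~(\ref{eq:main}) cannot be improved (Append.~\ref{app:sharp}).

\section{Conclusion}

We have proved the consistency ranking bound by estimating the consistency deficit from both sides. Each unit of difference between the error counts of two top-$k$ selections costs at least $\min D_c$ in consistency. The deficits add up to the total consistency gap of the reversed pairs. The loss enters only in the inequality of Eq.~(\ref{eq:upper}), so the same bound holds for any nonnegative pairwise loss that charges each reversed pair at least its consistency gap.

\myparagraph{Reproducibility Statement:}
The proof of Thm.~\ref{thm:main} is complete in the main text. The data for the examples are given in Tab.~\ref{tab:example} and Append.~\ref{app:ties}, and all values can be checked by hand.

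\appendix
\section{Appendix}

Append.~\ref{app:matching} and Append.~\ref{app:ties} explain the two conventions of Sec.~\ref{sec:setting}. Append.~\ref{app:sharp} shows that the constant is optimal. The proof of Thm.~\ref{thm:main} does not use this appendix.

\subsection{Ties between matchings}\label{app:matching}

\citet{li} define $\gamma_m$ as a bijection of least cost, and there can be several. Their inductive step takes $\gamma_m$ to match the largest element of $H_\kappa$ with the largest element of $H_c$. Applied repeatedly, this selects the increasing bijection.

An arbitrary minimizer would not do. In Tab.~\ref{tab:example}, we have $H_\kappa=\{2,3,5\}$ and $H_c=\{1,2,4\}$, and the AURC gap is $\frac15(1+\frac12+\frac14)=0.35$. The increasing bijection has cost $3$ and gives $D_c=\{0.01,0.40\}$. The bijection $2\mapsto2$, $3\mapsto1$, $5\mapsto4$ also has cost $3$, but it would give $D_c=\{0.40\}$. The right side of Eq.~(\ref{eq:main}) would then be $0.47/(5\cdot0.40)=0.235$, which is less than the gap.

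\subsection{Ties between consistency values}\label{app:ties}

\citet{li} introduce AURC as $1/m$ times the sum of the error rates on the sets $\{x:h(x)\ge\theta\}$, where $\theta$ runs over the distinct values of the score $h$. For a one-to-one score, this is the formula of Sec.~\ref{sec:setting}. For $c$, their proof passes to the one-to-one ranking $R_c$. It sums over all $m$ ranks and takes the two risks at rank $k$ to be equal whenever $\Delta_k=0$. This amounts to computing the AURC of $c$ along $R_c$.

The bound fails if tied samples are instead accepted together. Take three samples with
\[
T=\{x_1,x_3\},\qquad c=(0.5,\ 0,\ 0),\qquad \kappa=(0.99,\ 1,\ 0).
\]
Then $H_\kappa=\{2,3\}$, and the tie-breaking rule gives $H_c=\{1,3\}$. So $D_c=\{0.5\}$ and $\Lcons=0.51$, and the right side of Eq.~(\ref{eq:main}) is $0.34$. The AURC of $\kappa$ is $11/18$. Along $R_c$, the AURC of $c$ is $5/18$, and the gap of $1/3$ obeys the bound. Thresholding at the distinct values of $c$ would give $2/18$, and counting these values with multiplicity would give $4/18$. The resulting gaps, $1/2$ and $7/18$, both exceed $0.34$.

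\subsection{Optimality of the constant}\label{app:sharp}

In the last example, replace $0.99$ by $1-\varepsilon$, where $0<\varepsilon<1/2$. The left side of Eq.~(\ref{eq:main}) is still $1/3$, and the right side is $(1+2\varepsilon)/3$. Letting $\varepsilon\to0$ shows that the right side cannot be multiplied by any constant smaller than $1$.

\end{document}
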